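# Every Level of Averaging Helps: The Exchange Rate between Local and Global Reductions in Hierarchical SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical averaging SGD (*Hier-AVG*) is meant to replace expensive global reductions by cheap local ones. Its theory compares upper bounds, and so leaves open whether a hierarchy can beat well-tuned flat averaging. We answer this question for a standard non-convex problem: learning a $d$-dimensional Gaussian single-index model of high information exponent by SGD on the sphere. Suppose $P$ learners form nested groups of sizes $1=S_0,S_1,\dots,S_h=P$. We prove that, up to logarithmic factors, learning from a near-linear number of samples requires $P\ge\sqrt d$ and $d/(PS_{\ell-1})$ reductions at level $\ell$. This holds for all step sizes, batch sizes and reduction times. When $C\sqrt d\le P\le d/S_{h-1}$ and $S_1\ge C$, one schedule attains the bound at every level at once. Thus groups of size $S$ save a factor $S$ in global reductions over optimally tuned flat averaging, and no more. On a ring, the least communication time with $h$ levels is $d^{h/(2h-1)}$ up to logarithms, so each additional level gives a polynomial gain.

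## 1 Introduction

When many learners train one model, a large part of the running time goes into reductions, in which the learners average their parameters. *K-AVG*, also called local SGD, lowers this cost by averaging only every $K$ steps (Zhou and Cong, 2018; Stich, 2019). *Hier-AVG* adds reductions inside small groups, where communication is cheap, so that global reductions can be rarer still (Zhou and Cong, 2019; Lin et al., 2020).

How many global reductions can local ones buy? Zhou and Cong (2019) show that their upper bound for groups of four, with a global interval up to 1.6 times longer, lies below their upper bound for *K-AVG*. In their experiments the hierarchy matches tuned *K-AVG* with half as many global reductions. Castiglia et al. (2021) and Wang et al. (2022) give further upper bounds, the latter for any number of levels.

Comparisons of upper bounds cannot exclude that flat averaging does just as well with other step sizes or larger batches. The lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022) concern flat local SGD on convex problems at a fixed batch size. For smooth convex problems, the better of accelerated minibatch SGD and accelerated single-machine SGD is minimax optimal under intermittent communication, up to a logarithmic factor (Woodworth et al., 2021). We know of no earlier proof that a hierarchy beats every tuning of a shallower one.

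We give such a proof for the Gaussian single-index model, a common model of feature learning. If the loss has information exponent $k\ge3$, online SGD needs about $d^{k-1}$ samples (Ben Arous et al., 2021; see also Barzilai and Shamir, 2026). Nonlinear transformations of the label can remove this barrier (Damian et al., 2024). It is also known that variants of SGD can perform such transformations implicitly (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024; Tsiolis et al., 2025), and our upper bound uses this idea. Related ideas are the iterate bias of local SGD (Glasgow et al., 2022), its amplified noise-induced drift (Gu et al., 2023), and recovery of a signal from the average of a diffusing iterate (Wei et al., 2026). Our subject is how much communication is needed at each level of the hierarchy.

Our contributions are the following.

1. In section 3.2, we prove a lower bound on the number of reductions at each level. It holds for all step sizes, batch sizes and reduction times.
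2. In section 3.3, we give a schedule that meets the bound at all levels simultaneously.
3. In section 3.4, we deduce that local groups of size $S$ save a factor $S$ in global reductions, up to logarithms.
4. In section 3.5, we show that $h+1$ levels are polynomially faster than every hierarchy with $h$ levels when the cost of a reduction grows as a power of the group size.

Section 4 gives examples that satisfy our assumptions, and section 6 contains the proofs.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal N(w)=w/\|w\|$. The parameters are as follows.

- $P$ is the number of learners and $h$ is the number of levels.
- $S_\ell$ is the size of a level-$\ell$ group. Here $S_0=1$, $S_h=P$, and each level-$\ell$ group is a union of level-$(\ell-1)$ groups.
- $\gamma_t>0$ and $B_t\ge1$ are the step size and the batch size per learner at step $t\le T$.
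- $\mathcal T_1\supseteq\dots\supseteq\mathcal T_h\ni T$ are the sets of steps after which each level reduces.
- $N_\ell=|\mathcal T_\ell|$, so $N_h$ counts global reductions. We set $N_{h+1}=1$.
- $n=P\sum_tB_t$ is the total number of samples.

A deterministic choice of the $\gamma_t$, $B_t$ and $\mathcal T_\ell$ is a *schedule*. Positive constants $c,C$ may change from line to line. They may depend on $h$ and on the learning problem, but not on $d$, the group sizes or the schedule. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $\theta\in\mathbb R^d$ be an unknown unit vector, $d\ge3$. A sample is a pair $(x,y)$ with $x\sim N(0,I_d)$. The label $y$ depends on $x$ only through $z=\langle\theta,x\rangle$, and the law of $(z,y)$ does not depend on $d$. We study

$$\min_{\|w\|=1}F(w),\qquad F(w)=\mathbb E f(y,\langle w,x\rangle).$$

Let $\chi(y,u)=-\partial_uf(y,u)$. The stochastic descent direction on the sphere, scaled to have length of order one, is

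$$g(w;x,y)=d^{-1/2}\,\chi(y,\langle w,x\rangle)\,(I-ww^\top)x .$$

Its mean is $-d^{-1/2}\nabla F(w)$, where $\nabla$ is the spherical gradient. Progress is measured by the overlap $m(w)=\langle\theta,w\rangle$.

**Assumption 1.** There is $c_0>0$ with $c_0\le|\chi|\le1$.

This keeps the gradient noise at a fixed scale.

**Assumption 2.** There are $k\ge3$ and $C_0$ such that $\|\nabla F(w)\|\le C_0|m(w)|^{k-1}$ for all unit $w$.

This says that the information exponent is at least $k$. Only the lower bound uses it.

**Assumption 3.** Let $u\sim N(0,1)$ be independent of $(z,y)$. Then $\mathbb E[z\,\chi(y,u)^j]\ne0$ for some odd $j$.

Only the upper bound uses this assumption. In the examples of section 4 it is equivalent to generative exponent one.

## 3 Main Results

We first state the algorithm and then give the two matching bounds. The last two subsections draw the consequences for two levels and for many levels.

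### 3.1 *Hier-AVG* Algorithm on the Sphere

> **Algorithm 1.** Draw $w_0$ uniformly from the unit sphere and give it to all learners. For $t=1,\dots,T$:
>
> 1. **Local SGD.** Each learner $j$ draws $B_t$ fresh samples and sets
> $$w^j\leftarrow\mathcal N\Big(w^j+\frac{\gamma_t}{B_t}\sum_{i=1}^{B_t}g(w^j;x_i,y_i)\Big).$$
> 2. **Reductions.** For $\ell=1,\dots,h$ in this order, if $t\in\mathcal T_\ell$, each level-$\ell$ group replaces the vectors of its learners by their normalized average.
>
> Output the common vector $w_T$.

Apart from the projection onto the sphere, which is customary for this model, $h=1$ is *K-AVG* and $h=2$ is the algorithm of Zhou and Cong (2019). Synchronous SGD is the case $P=1$ with large batches. We say that a schedule *learns* if $|m(w_T)|\ge1/2$ with probability at least $1/2$.

### 3.2 On the Number of Reductions That Every Schedule Needs

The communication of a schedule enters through a single number,

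$$\Gamma=\min_{1\le\ell\le h+1}S_{\ell-1}\,P\,N_\ell .$$

The term $\ell=h+1$ equals $P^2$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C_*$ with the following property. For any group sizes, any schedule and any $\mu\in(0,1]$ such that*

$$\Gamma\log d\le\frac{\mu^2d}{C_*}\qquad\text{and}\qquad n\mu^{2k-4}\le\frac d{C_*},\tag{3.1}$$

*with probability at least $1-1/d$ every iterate $w$ of every learner satisfies $|m(w)|\le\mu$. In particular, every schedule that learns has*

$$\Gamma\ \ge\ \frac{c\,d}{\log d}\,\min\Big\{1,\frac dn\Big\}^{1/(k-2)}.\tag{3.2}$$

The proof is in section 6.1. If $n\le Cd\log d$, then (3.2) gives

$$P\ge\frac{c\sqrt d}{\log d}\qquad\text{and}\qquad N_\ell\ge\frac{c\,d}{PS_{\ell-1}\log^2d}\quad(1\le\ell\le h).\tag{3.3}$$

More data helps little when $k$ is large. With $d^{1+q}$ samples, the bound on $\Gamma$ drops only by a factor $d^{q/(k-2)}$. For $P=1$ we recover the known $d^{k-1}$ barrier, up to logarithms.

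### 3.3 One Schedule Attains the Bound at Every Level

**Theorem 3.2.** *Suppose that Assumptions 1 and 3 hold, and let $\varepsilon\in(0,1)$. There is a constant $C_*$, depending also on $\varepsilon$, with the following property. If*

$$S_1\ge C_*\qquad\text{and}\qquad C_*\sqrt d\le P\le d/S_{h-1},$$

*then some schedule with batch size one, constant step size and equally spaced reductions at each level has $|m(w_T)|\ge1-\varepsilon$ with probability at least $1-\varepsilon$. It satisfies*

$$n\le C_*d\log\frac P{\sqrt d},\qquad N_h\le\frac{C_*d}{PS_{h-1}},\qquad N_\ell\le\frac{C_*d}{PS_{\ell-1}}\log\frac P{\sqrt d}\quad(\ell<h).$$

The proof is in section 6.2. The schedule depends on the loss and on the law of $(z,y)$, but not on $\theta$. When $P\asymp\sqrt d$ the logarithms disappear.

The following heuristic explains both theorems. Normalization divides a learner's update by about $(1+\gamma^2\chi^2)^{1/2}$. Averaging therefore weights the samples nonlinearly, which creates a drift of order $d^{-1/2}$ per step along $\theta$. Noise makes a group of $Q$ learners forget its past within about $Q$ steps, so an isolated group holds an overlap of at most about $Q/\sqrt d$. The level-$\ell$ reductions collect $N_\ell P/S_{\ell-1}$ such contributions, each with $Q=S_{\ell-1}$. Their squares add up to $S_{\ell-1}PN_\ell/d$.

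### 3.4 Groups of Size $S$ Save a Factor $S$ in Global Reductions

Let $C_*$ be large enough for Theorem 3.2 with $\varepsilon=1/2$ and $h\le2$. Let $N^*(P,S)$ be the least number of global reductions of a two-level schedule with $S_1=S$ that learns from at most $C_*d\log d$ samples. Let $N^*(P,1)$ be the same quantity for *K-AVG*.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, that $S=1$ or $S\ge C_*$, and that $C_*\sqrt d\le P\le d/S$. Then*

$$\frac{c\,d}{SP\log^2d}\ \le\ N^*(P,S)\ \le\ \frac{C_*d}{SP}.$$

This follows at once from (3.3) and Theorem 3.2. For example, take $P\asymp\sqrt d$. Every tuning of *K-AVG* then needs $\Omega(\sqrt d/\log^2d)$ global reductions. With groups of size $S\asymp\sqrt d$, *Hier-AVG* needs a constant number.

### 3.5 Each Additional Level Gives a Polynomial Gain

Suppose that a reduction among $s$ learners takes time $s^\alpha$, where $0<\alpha\le1$, and that disjoint groups reduce in parallel. For $\alpha=1/q$ this models the latency of a $q$-dimensional mesh, and $\alpha=1$ is a ring. The communication time of a schedule is $\sum_{\ell=1}^hN_\ell S_\ell^\alpha$.

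Let $\mathcal C_h$ be the least communication time of an $h$-level schedule that learns from at most $Cd\log d$ samples, for a fixed and sufficiently large $C$. The minimum is also taken over $P$ and over the group sizes.

**Theorem 3.4.** *Suppose that Assumptions 1–3 hold, and set*

$$e_h=\frac{\alpha^h}{1+\alpha+\dots+\alpha^{h-1}},\qquad E_h=\frac{\alpha}{1+\alpha-e_h}.$$

*For fixed $h$ and $\alpha$ and all large $d$,*

$$\frac{c\,d^{E_h}}{\log^2d}\ \le\ \mathcal C_h\ \le\ C\,d^{E_h}\log d .$$

The proof is in section 6.3. The exponent $E_h$ is strictly decreasing in $h$. On a ring it equals $h/(2h-1)$, so the times for one, two and three levels are $d$, $d^{2/3}$ and $d^{3/5}$. On a two-dimensional mesh they are $d^{1/2}$, $d^{3/8}$ and $d^{7/20}$.

## 4 Examples

Take the correlation loss $f(y,u)=-y\varphi(u)$. Let the labels be bounded and rescaled to $[1/2,1]$, and let $1/2\le\varphi'\le1$, as for a leaky ReLU. Then $\chi=y\varphi'(u)$, and Assumption 1 holds.

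Let $a_j$ and $b_j$ be the normalized Hermite coefficients of $\mathbb E[y\mid z]$ and of $\varphi$. Then $F(w)=-\sum_ja_jb_j\,m(w)^j$. If $a_1=\dots=a_{k-1}=0$, differentiating this series gives Assumption 2 for $|m|\le1/2$. For $|m|>1/2$ it follows from $\|\nabla F\|\le1$.

Next, $\mathbb E[z\chi^j]=\mathbb E[zy^j]\,\mathbb E[\varphi'(u)^j]$, and odd polynomials are dense in $C[1/2,1]$. So Assumption 3 holds exactly when $\mathbb E[z\mid y]$ is not almost surely zero. This is the definition of generative exponent one (Damian et al., 2024).

All three assumptions can hold together for every $k$. Choose a nonzero, even, smooth, compactly supported $\psi$ with $|\psi|,|\psi'|\le1$ that is orthogonal, under the Gaussian measure, to all polynomials of degree less than $k$. Such a function exists because there are only finitely many linear constraints. With an independent uniform sign $\zeta$, put

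$$y=y_0+\tfrac18\zeta\,\mathbf 1\{z>0\},\qquad y_0=\tfrac34+\tfrac18\psi(z),\qquad\varphi(u)=\tfrac14\big(3u+\psi(u)\big).$$

Then $\mathbb E[zy^3]=\frac3{64}\mathbb E[z\,y_0\mathbf 1\{z>0\}]>0$. Moreover $F(w)$ is a constant minus $\frac1{32}\sum_{j\ge k}\psi_j^2\,m(w)^j$, where $\psi_j$ are the Hermite coefficients of $\psi$. The global minimizers are therefore exactly $\pm\theta$.

## 5 Conclusion

We determined, up to logarithmic factors, how many reductions *Hier-AVG* needs at each level for a class of single-index models. Local groups of size $S$ save a factor $S$ in global reductions, and no tuning of a shallow hierarchy matches a deeper one.

The lower bound concerns Algorithm 1 and not all distributed methods. Learners that transform the labels explicitly could estimate $\theta$ with one reduction. Assumption 1 excludes losses whose slope can vanish, such as the squared loss. It remains open to remove this restriction, to close the logarithmic gaps, and to find the exchange rate for higher generative exponents.

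## 6 Proofs

In both main proofs, the constants $c,C$ do not depend on $C_*$, which is chosen last. The hypotheses force $d$ to be large when $C_*$ is large.

### 6.1 Proof of Theorem 3.1

Put

$$\kappa_0=\sqrt{\frac{\log d}d},\qquad s_0=\frac{C_0\mu^{k-1}}{\sqrt d},\qquad\kappa_*=\kappa_0\sqrt\Gamma+s_0\sqrt n .$$

By (3.1) we have $n\le d^{k-1}$ and

$$\kappa_*\le(1+C_0)\,\mu/\sqrt{C_*}.\tag{6.1}$$

An event holds *with overwhelming probability* (w.o.p.) if, given the past, it fails with probability at most $d^{-D}$, where $D$ can be made as large as we wish by adjusting constants. The argument is a recursion of depth $O(h)$ that calls each piece a bounded number of times. Hence only polynomially many such events are intersected.

We reveal the minibatches in time order, except that groups working without communication are revealed one after another. "Predictable" refers to this order.

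**One minibatch.** Write the average of $g$ over minibatch $i$, of size $B_i$, as $\xi_i+s_i$, where $s_i$ is its conditional mean. We analyze a modified run in which $s_i$ is replaced by $0$ whenever the learner has $|m(w)|>\mu$. Then $\|s_i\|\le s_0$ by Assumption 2. If all iterates of the modified run satisfy $|m|\le\mu$, the two runs coincide.

Since $|\chi|\le1$, the variable $\langle e,\xi_i\rangle$ is conditionally centered and sub-Gaussian with variance proxy $C\|e\|^2/(B_id)$. It follows that for any predictable vectors $e_i$, w.o.p., for all $i$,

$$\Big|\sum_{j\le i}\langle e_j,\xi_j\rangle\Big|\le C\kappa_0\sqrt{H_i},\qquad H_i=\sum_{j\le i}\frac{\|e_j\|^2}{B_j}.\tag{6.2}$$

To see this, split the indices with $H_i>0$ into epochs. An epoch that starts at $i_0$ lasts as long as $H_i\le2H_{i_0}$. The epochs are predictable, and there are at most $n$ of them. By the maximal inequality for sub-Gaussian martingales, the partial sums within an epoch are at most $C\kappa_0\sqrt{H_{i_0}}$ w.o.p. These bounds grow geometrically, so adding them gives (6.2).

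We also have, w.o.p.,

$$c/B_i\le\|\xi_i+s_i\|^2\le C/B_i.\tag{6.3}$$

Indeed, condition on the labels and on the projections of the inputs onto $\operatorname{span}(w,\theta)$. The component of $\xi_i+s_i$ orthogonal to this span is a centered isotropic Gaussian vector. Its variance per coordinate lies between $c_0^2/(B_id)$ and $1/(B_id)$. The component in the span has norm at most $C\kappa_0/\sqrt{B_i}+s_0\le C/\sqrt{B_i}$ w.o.p.

**Segments.** A *period* of a level-$\ell$ group is its work from one level-$\ell$ reduction time (or time $0$) up to and including its next level-$\ell$ reduction. For $\ell=0$ a period is one step. A *segment* is a sequence of consecutive periods with no reduction of higher level in between.

A segment starts from a common unit vector $v$ and outputs $\mathcal N(v+Z)$. The *displacement* $Z$ is defined by three rules.

- **Step.** $Z=\gamma_t(\xi_i+s_i)$.
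- **Parallel.** If $G$ subgroups with displacements $Z_1,\dots,Z_G$ are averaged, then $Z=\sum_j\pi_jZ_j$, where $\pi_j=A_j/\sum_iA_i$ and $A_j=1/\|v+Z_j\|$.
- **Series.** If pieces with displacements $Z_1,\dots,Z_L$ follow one another, set $X_0=v$ and $X_j=X_{j-1}+\|X_{j-1}\|Z_j$. Then $Z=X_L-v$.

The series rule is associative. Call $Z$ *$\kappa$-diffuse* if, for every vector $e$ determined before the samples of $Z$ are revealed, $|\langle e,Z\rangle|\le\kappa\|e\|\|Z\|$ w.o.p. If $\kappa\le1/2$, taking $e=v$ gives

$$\|v+Z\|^2\ge1-\|Z\|+\|Z\|^2\ge\tfrac12(1+\|Z\|^2).\tag{6.4}$$

**Lemma 1.** Let $v$ be a unit vector and let $\Delta_1,\Delta_2,\dots$ be revealed in order. Put

$$Y_i=\sum_{j\le i}\Delta_j,\qquad V_i=\sum_{j\le i}\|\Delta_j\|^2,\qquad U_i=\sum_{j\le i}\|\Delta_j\|\min\Big\{1,\frac{\|\Delta_j\|}{\|v+Y_{j-1}\|}\Big\}.$$

Suppose that $\kappa\le1/40$ and that for every predictable sequence $(e_j)$, w.o.p., for all $i$,

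$$\Big|\sum_{j\le i}\langle e_j,\Delta_j\rangle\Big|\le\kappa\max_{j\le i}\|e_j\|\,\big(\sqrt{V_i}+U_i\big).\tag{6.5}$$

Then w.o.p. $V_i/2\le\|Y_i\|^2\le2V_i$ for all $i$, and each $Y_i$ is $9\kappa$-diffuse.

*Proof.* Work on the event where (6.5) holds for $e_j=Y_{j-1}$, for $e_j=v$, and for $e_j=e$ with $e$ a given unit vector. Suppose the conclusions hold, in the directions $v$ and $e$, for all indices below $i$.

By (6.4), $\|v+Y_{j-1}\|^2\ge V_{j-1}/4$ for $j\le i$. Hence $V_j\le5\max\{\|\Delta_j\|,\|v+Y_{j-1}\|\}^2$, and

$$U_i\le\sqrt5\sum_{j\le i}\frac{V_j-V_{j-1}}{\sqrt{V_j}}\le5\sqrt{V_i}.$$

Therefore

$$\big|\|Y_i\|^2-V_i\big|=2\Big|\sum_{j\le i}\langle Y_{j-1},\Delta_j\rangle\Big|\le12\sqrt2\,\kappa V_i\le V_i/2 .$$

Finally $|\langle e,Y_i\rangle|\le6\kappa\sqrt{V_i}\le9\kappa\|Y_i\|$, and the same holds for $v$. ∎

Suppose the pieces of a parallel or series composition are $\kappa_j$-diffuse, with $\kappa=(\sum_j\kappa_j^2)^{1/2}\le1/40$. Take $\Delta_j=A_jZ_j$ in the parallel case and $\Delta_j=\|X_{j-1}\|Z_j$ in the series case. The Cauchy–Schwarz inequality gives (6.5). By Lemma 1 and (6.4), the composition satisfies, w.o.p.,

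$$Z\text{ is }9\kappa\text{-diffuse},\qquad\|Z\|^2\ge\begin{cases}\frac1{2G}\min_j\|Z_j\|^2&\text{(parallel)},\\[2pt]\frac14\sum_j\|Z_j\|^2&\text{(series)}.\end{cases}\tag{6.6}$$

The *clock* of a segment is $\tau=\sum_t\min\{1,\gamma_t^2/B_t\}$, summed over its steps. Let $r=\sum_tB_t$ be its number of samples per learner. The next two lemmas concern groups of size $Q\le\sqrt\Gamma$. Every parameter $\kappa$ in their proofs is at most $C\kappa_*$, and hence at most $1/40$ by (6.1).

**Lemma 2.** If a segment has $\tau<1$, then w.o.p. $c\tau/Q\le\|Z\|^2\le C\tau$, and $Z$ is $C\sqrt Q(\kappa_0+s_0\sqrt r)$-diffuse.

*Proof.* We use induction over the at most $2h+1$ layers of the three rules. Along with the norm bounds, we prove a decomposition $Z=\sum_ia_i\xi_i+R$. Here the $a_i$ are predictable scalars, and for each predictable unit $e$, w.o.p.,

$$\sum_ia_i^2/B_i\le C\tau,\qquad|\langle e,R\rangle|\le C(\kappa_0\tau+s_0\sqrt{\tau r}).\tag{6.7}$$

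By (6.2), this implies

$$|\langle e,Z\rangle|\le C\sqrt\tau\,(\kappa_0+s_0\sqrt r).\tag{6.8}$$

Together with the lower bound on $\|Z\|$, this gives the stated diffuseness.

*Step.* Here $\tau=\gamma_t^2/B_t$. Take $a_i=\gamma_t$ and $R=\gamma_ts_i$, and use (6.3).

*Parallel.* The $G$ pieces have the same $\tau$ and $r$, and group size $Q/G$. The lower norm bound follows from (6.6), and the upper one from convexity. By (6.4) and $\|Z_j\|\le C\sqrt\tau$, we have $A_j\asymp1$ and $|A_j-1|\le C\sqrt\tau$. Thus $|\pi_j-1/G|\le C\sqrt\tau/G$. Divide all weights $a_i$ by $G$ and put

$$R=\frac1G\sum_jR_j+\sum_j\Big(\pi_j-\frac1G\Big)Z_j .$$

By (6.8), the last sum contributes at most $C\tau(\kappa_0+s_0\sqrt r)$ to $|\langle e,R\rangle|$. This proves (6.7).

*Series.* Let the periods have parameters $\tau_j,r_j$, and put $\Delta_j=\|X_{j-1}\|Z_j$ and $W_i=\sum_{j\le i}\|X_{j-1}\|^2\tau_j$. The lower norm bounds for the periods give $W_i\le CQV_i$. Apply (6.2) to the martingale parts and Cauchy–Schwarz to the remainders. This yields

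$$\Big|\sum_{j\le i}\langle e_j,\Delta_j\rangle\Big|\le C\max_{j\le i}\|e_j\|\,\sqrt{W_i}\,\big(\kappa_0+\kappa_0\sqrt\tau+s_0\sqrt r\big).$$

So Lemma 1 applies with $\kappa=C\sqrt Q(\kappa_0+s_0\sqrt r)$. It gives $\|Z\|^2\ge\frac14\sum_j\|Z_j\|^2\ge c\tau/Q$. It also gives $\|X_{j-1}\|^2\le C(1+V_{j-1})$, and hence

$$1+V_j\le(1+V_{j-1})(1+C\tau_j).$$

Thus $\|Z\|^2\le2(e^{C\tau}-1)\le C\tau$, and all $\|X_j\|\le C$. Multiply the weights and the remainder of period $j$ by the predictable factor $\|X_{j-1}\|$, and add over $j$. Since $\sum_j\sqrt{\tau_jr_j}\le\sqrt{\tau r}$, we obtain (6.7). ∎

**Lemma 3.** Every segment satisfies $\|Z\|^2\ge c\tau/Q$ w.o.p. If it uses $n'=Qr$ samples, then $Z$ is $\kappa$-diffuse with

$$\kappa^2=C\big(\kappa_0^2\,Q\min\{1+\tau,Q\}+s_0^2n'\big).$$

*Proof.* We use induction on the level, and first consider a single period. At level $0$ the claim follows from (6.2) and (6.3). At a higher level, a period is a parallel composition of $G$ segments of groups of size $Q/G$. The claim then follows from the induction hypothesis and (6.6).

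Now cut a general segment greedily into pieces. A complete piece is a run of periods of total clock less than $1$, possibly empty, followed by one period that brings the clock to at least $1$. One incomplete piece of clock less than $1$ may remain at the end.

Let piece $j$ have clock $\tau_j$ and use $n_j$ samples. Combine Lemma 2, the case of a single period and (6.6). Every piece has $\|Z_j\|^2\ge c\tau_j/Q$, and a complete piece is $\kappa_j$-diffuse with

$$\kappa_j^2=C\big(\kappa_0^2\,Q\min\{\tau_j,Q\}+s_0^2n_j\big).$$

For the incomplete piece we may take $\kappa_j^2=C(\kappa_0^2Q+s_0^2n_j)$.

The norm bound gives $Q\min\{\tau_j,Q\}\le CQ^2\min\{1,\|Z_j\|^2\}$. So complete pieces satisfy

$$\kappa_j\le C\kappa_0Q\min\{1,\|Z_j\|\}+Cs_0\sqrt{n_j}.$$

With $\Delta_j=\|X_{j-1}\|Z_j$ we have $\|Z_j\|=\|\Delta_j\|/\|v+Y_{j-1}\|$. Summing over the pieces,

$$\sum_{j\le i}\kappa_j\|\Delta_j\|\le C\kappa_0Q\,U_i+C\big(\kappa_0\sqrt Q+s_0\sqrt{n'}\big)\sqrt{V_i}.$$

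By Lemma 1, $Z$ is $C(\kappa_0Q+s_0\sqrt{n'})$-diffuse and $\|Z\|^2\ge\frac14\sum_j\|Z_j\|^2\ge c\tau/Q$. This proves the lemma when $1+\tau\ge Q$. When $1+\tau<Q$, use (6.6) instead, with $\sum_j\kappa_j^2\le C(\kappa_0^2Q(1+\tau)+s_0^2n')$. ∎

**End of the proof.** Let $\ell$ attain the minimum in $\Gamma$, and put $Q=S_{\ell-1}$. Then $Q^2\le QPN_\ell=\Gamma$.

The run is built from $N_\ell P/Q$ segments of level $\ell-1$ by at most $2h$ layers of parallel and series composition. By Lemma 3, the squares of their diffuseness parameters add up to at most

$$C\Big(\kappa_0^2Q^2\cdot\frac{N_\ell P}Q+s_0^2n\Big)\le C\kappa_*^2 .$$

Applying (6.6) layer by layer shows that every segment of level at least $\ell-1$ is $C\kappa_*$-diffuse. For lower levels, Lemma 3 gives this directly.

Each iterate of each learner is reached from $w_0$ by a series of at most $h+1$ segments of decreasing level. It therefore equals $\mathcal N(w_0+Z)$ for a $C\kappa_*$-diffuse $Z$. Since $|m(w_0)|\le C\kappa_0$ w.o.p., (6.4) gives

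$$|m(w)|\le\frac{|m(w_0)|+C\kappa_*\|Z\|}{\|w_0+Z\|}\le C\kappa_*.$$

By (6.1), this is at most $\mu$ when $C_*$ is large. A union bound over the iterates proves the first claim.

For (3.2), take $\mu=\min\{1/4,\,(d/(C_*n))^{1/(2k-4)}\}$. The second condition of (3.1) holds, so a schedule that learns must violate the first. ∎

### 6.2 Proof of Theorem 3.2

With $u$ as in Assumption 3, the Taylor coefficients of $\gamma\mapsto\mathbb E[z\gamma\chi(1+\gamma^2\chi^2)^{-1/2}]$ of odd order $j$ are nonzero multiples of $\mathbb E[z\chi^j]$. So this function is nonzero at some $\gamma\in(0,1]$. We use this step size and absorb it into $\chi$, which preserves Assumption 1. Put

$$q(\chi)=\frac{\chi}{\sqrt{1+\chi^2}},\qquad b=\mathbb E[z\,q(\chi)],\qquad A_0=\mathbb E(1+\chi^2)^{-1/2}.$$

Replacing $\theta$ by $-\theta$ if necessary, we assume $b>0$.

Let $\eta>0$ be a small number, to be chosen in terms of $\varepsilon$. The constants $c,C$ do not depend on $\eta$, and $C_*$ is chosen large in terms of $\eta$. Put $Q=S_{h-1}$. The hypotheses give

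$$Q/\sqrt d\le\sqrt d/P\le1/C_*.$$

Level $\ell$ reduces every $K_\ell$ steps. Set $K_0=1$, and set $K_1=1$ if $h\ge2$. For $2\le\ell<h$, let $K_\ell$ be the largest power of two not exceeding $\eta S_{\ell-1}$. Put

$$K=K_{h-1},\qquad\upsilon=K/Q\le1,\qquad K_h=LK,$$

where the integer $L$ is chosen below. A *block* is one period of a level-$(h-1)$ group. Thus each such group performs $L$ blocks between global reductions.

**Lemma 4.** Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $\theta$. Start a block at $v$, and let $\nu=\|\Pi v\|$. Its output can be written as $\lambda v+D$, where $e^{-C\upsilon}\le\lambda\le e^{-c\upsilon}$ always, and

$$|\mathbb E\lambda-\bar\lambda|\le C\upsilon\Big(\nu+\frac Q{\sqrt d}\Big),\qquad\mathbb E\|\Pi D\|^2\le\frac{CK^2}d,\qquad\mathbb E\,\Pi D=\frac K{\sqrt d}\big(b'\theta+O(\eta+\nu)\big).$$

The number $\bar\lambda\in[e^{-C\upsilon},e^{-c\upsilon}]$ does not depend on $v$ or $\theta$. Here $b'=b$ if $h=1$, and $b'=b/A_0$ otherwise.

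*Proof.* The block uses $M=QK\le d/C_*^2$ samples. Let $x_1,\dots,x_M$ now denote their inputs divided by $\sqrt d$, and let $\chi_i$ be the corresponding slopes. Let $\delta$ be the operator-norm distance from the Gram matrix of $v,x_1,\dots,x_M$ to the identity.

The singular values of a $d\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Also $(\langle v,x_i\rangle)_i\sim N(0,I_M/d)$. Hence $\mathbb E\delta^2\le CM/d$, and $\mathbb P(\delta>\eta)$ is exponentially small in $d$. Since $\|D\|\le2$, the event $\delta>\eta$ contributes negligibly to the expectations below. All pathwise estimates are made on $\{\delta\le\eta\}$.

*Norms.* A step from $w$ outputs $\mathcal N(w+\beta x_i)$, where

$$\beta=\frac{\chi_i}{1-\chi_i\langle w,x_i\rangle}=\chi_i(1+O(\delta)).$$

Take $\beta x_i$ as its displacement, and apply the parallel and series rules of section 6.1. A segment inside the block, started at $w$, then has displacement $Z=\sum_i\beta_ix_i$, a sum over its own samples. The unit vector $w$ lies in the span of $v$ and other inputs. So, with $\sigma=\sum_i\beta_i^2$,

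$$\|w+Z\|^2=1+\sigma+O\big(\delta(\sqrt\sigma+\sigma)\big).\tag{6.9}$$

Define $\sigma^\circ$, a function of the slopes alone, by the rules that $\sigma$ would obey if $\delta$ were zero:

- Step: $\sigma^\circ=\chi_i^2$.
- Parallel: $\sigma^\circ=\sum_j\frac{\sigma_j^\circ}{1+\sigma_j^\circ}\Big/\Big(\sum_j(1+\sigma_j^\circ)^{-1/2}\Big)^2$.
- Series: $1+\sigma^\circ=\prod_j(1+\sigma_j^\circ)$.

Consider a segment inside the block with $Q'$ learners and $K'$ steps. By our choice of intervals, $K'/Q'=1$ at level $0$, and $K'/Q'\le\eta$ at higher levels. Induction over the layers, using (6.9), gives

$$\sigma^\circ\asymp K'/Q',\qquad\sigma=\sigma^\circ(1+O(\delta)),\qquad|\partial\sigma^\circ/\partial\chi_i|\le C/Q'^2.\tag{6.10}$$

For the last bound, note that $\partial\sigma^\circ/\partial\sigma_j^\circ$ is $O(G^{-2})$ in the parallel rule and $O(1)$ in the series rule.

For the whole block put $\lambda=(1+\sigma^\circ)^{-1/2}$, which lies in the stated range. By (6.9) and (6.10),

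$$D=\frac Z{\|v+Z\|}+O(\delta\sqrt\upsilon)\,v,\qquad\text{with}\qquad\mathbb E[\delta^2\upsilon]\le\frac{CK^2}d.\tag{6.11}$$

*Coefficients.* The coefficient of $x_i$ in $Z/\|v+Z\|$ is

$$\frac{q(\chi_i)}{Q\bar A_i}\,(1+O(\eta)).\tag{6.12}$$

For $h=1$ this is immediate, with $\bar A_i=1$. For $h\ge2$, let $\bar A_i$ be the average of $(1+\chi^2)^{-1/2}$ over the $S_1$ samples drawn by the same level-1 group at the same step. The level-1 reduction gives $x_i$ the coefficient $q(\chi_i)(1+O(\eta))/(S_1\bar A_i)$. All later layers have $\sigma=O(\eta)$. Their series factors are therefore $1+O(\eta)$, and their parallel weights are $(1+O(\eta))/G$. This proves (6.12).

Since $\mathbb E\|\Pi x_i\|^2=2/d$, the bound on $\mathbb E\|\Pi D\|^2$ follows from (6.11), (6.12) and the triangle inequality in $L^2$.

By the same reasoning, a segment with $Q'$ learners has coefficients $O(1/Q')$ on $Q'K'$ inputs. Let $w_i$ be the point at which sample $i$ is used. It is reached from $v$ by a series of at most $h$ such segments, so

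$$\mathbb E\|\Pi w_i\|\le C(\nu+K/\sqrt d).\tag{6.13}$$

*Means.* Condition on the past and put $m=m(w_i)$, so $|m|\le\|\Pi w_i\|$. The pair $\sqrt d\,(\langle\theta,x_i\rangle,\langle w_i,x_i\rangle)$ consists of standard Gaussian variables with correlation $m$. For $|m|\le1/2$, its density differs from the density at $m=0$ by $O(|m|)$ in $L^1$, also after multiplication by $1+|z|$. Two facts follow, and both are trivial for $|m|>1/2$.

First, the law of $\chi_i$ is within $C|m|$ in total variation of its law at $m=0$. Second,

$$\mathbb E[q(\chi_i)\Pi x_i\mid\text{past}]=d^{-1/2}\big(b\theta+O(\|\Pi w_i\|)\big).\tag{6.14}$$

Indeed, by symmetry $\sqrt d\,\mathbb E[q(\chi_i)x_i\mid\text{past}]=p_1\theta+p_2w_i$ with bounded $p_1,p_2$. Its inner product with $\theta$ is $b+O(|m|)$, so $p_1=b+O(|m|)$.

Suppose $h\ge2$. Given the state before the step, $\bar A_i$ is an average of $S_1$ independent bounded variables. Its conditional $L^2$ distance from $A_0$ is at most $C(S_1^{-1/2}+|m|)$. Replace $\bar A_i$ by $A_0$ in (6.12), bounding the error by conditional Cauchy–Schwarz. For every $h$, summing (6.14) over the $QK$ samples and using (6.11) and (6.13) now gives the formula for $\mathbb E\,\Pi D$. Here we use $S_1^{-1/2}\le\eta$ and $K/\sqrt d\le\eta$.

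Finally, couple the $\chi_i$ one at a time with independent variables $\tilde\chi_i$ that have the law at $m=0$. By the first fact and (6.13), we can arrange $\mathbb P(\chi_i\ne\tilde\chi_i)\le C(\nu+K/\sqrt d)$. Let $\bar\lambda$ be the mean of $\lambda$ computed from the $\tilde\chi_i$. By (6.10), changing one slope changes $\lambda$ by at most $C/Q^2$. Since $M/Q^2=\upsilon$, the bound on $|\mathbb E\lambda-\bar\lambda|$ follows. ∎

Let $L$ be the largest integer with $\bar\lambda^L\ge\sqrt d/(\eta P)$, and put $\rho_0=\bar\lambda^L$. Then

$$\rho_0\asymp\frac{\sqrt d}{\eta P},\qquad\upsilon L\asymp\log\frac1{\rho_0},\qquad\frac{LK}{\sqrt d}=\upsilon L\,\frac Q{\sqrt d}\le C\rho_0\log\frac1{\rho_0}\le C.\tag{6.15}$$

By enlarging $C_*$ we can make $\upsilon L$ as large as we wish.

**Lemma 5.** Let $v_L$ be the output of $L$ consecutive blocks started at a unit vector $v_0$. Then

$$\mathbb Ev_L=\rho v_0+\omega(\theta+O(\eta)),\qquad\text{where }\rho\asymp\rho_0\text{ and }\omega\asymp Q/\sqrt d .$$

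*Proof.* Let $\Pi$ project onto a two-dimensional subspace containing $\theta$ and $v_0$. By rotational symmetry, $\mathbb Ev_L$ lies in this subspace. Write $v_j=\lambda_jv_{j-1}+D_j$ as in Lemma 4, and put

$$\nu_j=\|\Pi v_j\|,\qquad\Lambda_j=\lambda_1\cdots\lambda_j,\qquad Y_j=\Pi v_j-\Lambda_jv_0 .$$

Then

$$\nu_j\le e^{-c\upsilon}\nu_{j-1}+\|\Pi D_j\|,\qquad Y_j=\lambda_jY_{j-1}+\Pi D_j.\tag{6.16}$$

Since $K/\upsilon=Q$, the $L^2$ norm of $\nu_j$ is at most $e^{-c\upsilon j}+CQ/\sqrt d$, and that of $Y_j$ is at most $CQ/\sqrt d$. Take expectations in (6.16), and use Lemma 4 and Cauchy–Schwarz. This gives

$$\mathbb EY_j=\bar\lambda\,\mathbb EY_{j-1}+\frac K{\sqrt d}\big(b'\theta+O(\eta+e^{-c\upsilon j})\big).$$

Put $\omega=b'K/((1-\bar\lambda)\sqrt d)\asymp Q/\sqrt d$. Solving the recursion,

$$\mathbb EY_L=\omega\big(\theta+O(\eta+\rho_0+\upsilon Le^{-c\upsilon L})\big)=\omega(\theta+O(\eta)).$$

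It remains to show that $\rho=\mathbb E\Lambda_L$ is comparable to $\rho_0$. Let $a_j$ be the conditional mean of $\lambda_j$ given the first $j-1$ blocks. Let $\mathbb E'$ denote expectation under the probability measure with density $\prod_j\lambda_j/a_j$. Then $\rho=\mathbb E'\prod_ja_j$. By Lemma 4, (6.15) and (6.16),

$$\Big|\log\frac{\prod_ja_j}{\rho_0}\Big|\le C\upsilon\sum_j\Big(\nu_{j-1}+\frac Q{\sqrt d}\Big)\le C+C\sum_j\|\Pi D_j\|.$$

Since $\lambda_j/a_j\le C$, the conditional mean of $\|\Pi D_j\|$ under $\mathbb E'$ is at most $CK/\sqrt d$. Also $\|\Pi D_j\|\le2$. Therefore

$$\mathbb E'\exp\Big(C\sum_j\|\Pi D_j\|\Big)\le\exp\big(C'LK/\sqrt d\big)\le C''.$$

This gives $\rho\le C\rho_0$, and Jensen's inequality gives $\rho\ge c\rho_0$. ∎

**The global reductions.** Put $p=\eta QP/d\le\eta$. Consider a round that starts at $v$, with overlap $m$. The $P/Q$ groups return independent unit vectors. Write their average as $\rho(v+\Delta)$. By Lemma 5 and (6.15),

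$$\mathbb E\Delta=\frac\omega\rho(\theta+O(\eta)),\qquad\frac\omega\rho\asymp p,\qquad\mathbb E\|\Delta\|^2\le Cp^2+\frac Q{P\rho^2}\le C\eta p .$$

The new overlap $m'=\langle\theta,\mathcal N(v+\Delta)\rangle$ satisfies

$$|m'-m|\le2\|\Delta\|,\qquad|m'-m-\langle\theta-mv,\Delta\rangle|\le C\|\Delta\|^2 .$$

The second bound is Taylor's theorem for $\|\Delta\|\le1/2$, and is trivial otherwise. Hence the overlaps $m_r$ after successive rounds satisfy

$$\mathbb E[m_{r+1}-m_r\mid\text{past}]=p_r(1-m_r^2)+O(\eta p),\qquad\mathbb E[(m_{r+1}-m_r)^2]\le C\eta p,$$

with $p_r\asymp p$.

Run $N_h=\lceil J/p\rceil$ rounds, where $J\ge1$, and put $H_r=\sum_{i<r}p_i(1-m_i^2)$. By Doob's inequality, with probability at least $1-\varepsilon/2$,

$$\max_{r\le N_h}|m_r-m_0-H_r|\le CJ\eta+C\sqrt{J\eta/\varepsilon}.$$

Choose $J=J(\varepsilon)$ so that $\sum_{i<N_h}p_i\ge cJ>2/\varepsilon$. Then choose $\eta$ so that the right side above is at most $\varepsilon/8$. For large $d$ we also have $|m_0|\le\varepsilon/8$ with probability at least $1-\varepsilon/2$. On both events, $|m_r-H_r|\le\varepsilon/4$ for all $r$.

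The sequence $H_r$ is nondecreasing and starts at $0$. If $H_{N_h}\le1-3\varepsilon/4$, then $|m_r|\le1-\varepsilon/2$ for all $r$. This would give $H_{N_h}\ge(\varepsilon/2)\sum_ip_i>1$, a contradiction. Hence $m_{N_h}\ge1-\varepsilon$.

It remains to count, with constants that may now depend on $\varepsilon$. We have $N_h\le Cd/(QP)$, and (6.15) gives $K_h=Q\upsilon L\le CQ\log(P/\sqrt d)$. Thus

$$T=N_hK_h\le\frac{Cd}P\log\frac P{\sqrt d}.$$

The remaining bounds follow from $n=PT$, from $N_\ell=T/K_\ell$, and from $K_\ell\ge\eta S_{\ell-1}/2$ for $\ell<h$. ∎

### 6.3 Proof of Theorem 3.4

For any group sizes,

$$\prod_{\ell=1}^h\Big(\frac{S_\ell^\alpha}{S_{\ell-1}}\Big)^{\alpha^{\ell-1}}=P^{\alpha^h}.$$

So some level has $S_\ell^\alpha/S_{\ell-1}\ge P^{e_h}$. By (3.3), the communication time $\mathcal C$ of a schedule that learns satisfies

$$\mathcal C\ge\frac{c\,d}{\log^2d}\,P^{e_h-1}.$$

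Also $\mathcal C\ge P^\alpha$, because $N_h\ge1$. Since $e_h\le1$, we may substitute $P\le\mathcal C^{1/\alpha}$. This gives $\mathcal C^{1/E_h}\ge cd/\log^2d$, which proves the lower bound because $E_h\le1$.

For the upper bound, put $t_0=0$ and $t_\ell=(t_{\ell-1}+e_h)/\alpha$. This sequence is increasing, with $t_h=1$ and $t_{h-1}=\alpha-e_h$. Let $P_0=d^{1/(1+\alpha-e_h)}$, and let $S_\ell$ be the largest power of two not exceeding $P_0^{t_\ell}$.

Then $S_{h-1}P\le d$ and $S_1\to\infty$. Since $1+\alpha-e_h<2$, also $P/\sqrt d\to\infty$. So Theorem 3.2 applies for large $d$, and at every level

$$N_\ell S_\ell^\alpha\le C\,d\log d\cdot P_0^{\,\alpha t_\ell-t_{\ell-1}-1}=C\,d\log d\cdot P_0^{\,e_h-1}=C\,d^{E_h}\log d .$$

Summing over the $h$ levels completes the proof. ∎
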